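# Random Kitchen Sinks Are Optimal for Function to Function Regression, Exactly in a Logarithmic Bandwidth Window

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Triple-Basis Estimator (3BE) of Oliva et al. regresses one function on another by least squares on $D$ random cosine features. Its risk bound assumes that the unknown mapping is a mixture of Gaussian kernels with the same bandwidth as the features. We remove this assumption and determine when the estimator works. Let the inputs have any distribution on a Sobolev ball of smoothness $\gamma$, and let the mapping be analytic in a norm of smoothness $\gamma-\kappa$. We show that $D$ i.i.d. isotropic features approximate the mapping with error $D^{-\kappa+o(1)}$, and that no $D$ features achieve a better exponent. As a result, the 3BE attains the minimax rate $N^{-2\kappa/(2\kappa+1)+o(1)}$ in the number $N$ of instances, with essentially the fewest features possible. This holds when the bandwidth satisfies $(\log D)^{-\gamma-1/2}\ll\sigma\ll(\log D)^{-1/2}$. On either side of this window the approximation exponent is zero. We find the corresponding window for every Gevrey class. When the window is empty, the 3BE still attains the slower minimax rates.

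## 1 Introduction

In function to function regression (FFR) one learns a mapping $q=f(p)$ between functions from $N$ input/output pairs, each function being seen through $n$ noisy evaluations. The 3BE [17] is perhaps the simplest nonlinear method for this task. It projects the input on a basis, passes the coefficients through one layer of random cosines ("random kitchen sinks" [19]), and regresses the output coefficients linearly on the result.

The analysis in [17] covers mappings built from the estimator's own kernel. The mappings of interest, such as the solution operator of a differential equation, come with bounds on their derivatives instead. For these, the known optimal methods use polynomial index sets or deep networks. The 3BE has no such structure: its hidden weights are never trained, and they treat the first and the thousandth coefficient of the input alike. How much accuracy does this simplicity cost?

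We show that it costs nothing in the exponent, provided the bandwidth shrinks at a suitable power of $\log D$. At other bandwidths no polynomial rate survives.

**Our Contribution.** We prove three results.

1. *An approximation theorem for all smooth mappings* (Theorem 5.1). Random kitchen sinks act like local Taylor polynomials, of every order up to a multiple of $\log D$, at an explicit resolution. For analytic mappings the error is $D^{-\kappa+o(1)}$. This is optimal, and it can beat the Monte Carlo rate $D^{-1/2}$ by any power of $D$.
2. *A zero–one law for the bandwidth* (Theorem 5.2). For each Gevrey class we find a window of bandwidths inside which the exponent is optimal and outside which it is zero. A fixed bandwidth always lies outside.
3. *Minimax rates in $N$ for the 3BE* (Theorem 5.4). These hold for every input distribution and cover finitely smooth, Gevrey and analytic mappings. The only change to the estimator is that its output coefficients are clipped.

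## 2 Related Work

Oliva et al. [17], building on [18], consider inputs of smoothness $\gamma$, outputs of smoothness $\beta$, and mappings that are $\ell_1$ mixtures of Gaussian kernels. With $D\asymp n\log n$ they state the risk bound

$$O\Big(\big(n^{-\gamma/(2\gamma+1)}+n\log n\,\log N/N\big)^{2\beta/(2\beta+1)}\Big).\tag{1}$$

Later analyses of random features, for scalar outputs [21] and for operators [11, 16], assume that the target lies in the kernel's Hilbert space or satisfies a source condition for it. Faster approximation is known for leverage-score sampling [3], for regularity-adapted frequencies in finite dimension [15], and for hypercontractive features in certain high-dimensional models [14].

Holomorphic operators admit polynomial rates through sparse polynomials [5] and deep networks [1, 20]. The closest statistical results are those of Reinhardt, Wang and Zech [20] and Hoang, Wang and Zech [7]; see also the survey [4]. They take inputs in a cube with sides $j^{-\gamma-1/2}$. For sufficiently smooth outputs they obtain the exponent $2\kappa/(2\kappa+1)$ with $\kappa=\gamma$ under the uniform product law, and [7] gives a matching lower bound for its class. For general input laws, [20] has $\kappa=\gamma-1/2$. The cube lies in a Sobolev ball of every smoothness below $\gamma$. So, under the holomorphy assumption of [20] and with square-integrable response noise, our bound gives every $\kappa<\gamma$ for every input law, using one linear solve.

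Alberti et al. [2] treat analytic operators of finitely many parameters with kernels adapted to the target. They note that even $(1-cx)^{-1}$ lies outside the Gaussian kernel's space. For finitely smooth operators only logarithmic rates are possible [9, 13].

In finite dimension, a fixed Gaussian bandwidth is minimax optimal for Sobolev targets [12], and logarithmic rescaling appears in the analysis of analytic targets [22]. Theorem 5.2 shows that for random features on a function space such rescaling is necessary.

Our proofs borrow several ideas. Iterating Monte Carlo on the residual is due to Wasilkowski and Woźniakowski [23]; see also Krieg [10]. The use of hypercontractivity, and the observation that high-degree components act as a ridge penalty, appear in [14]. Averaged Taylor polynomials, Riesz means of Dirichlet series, and Kahane–Salem–Zygmund random multilinear forms are classical.

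## 3 Model

Let $p_0,\dots,p_N$ be i.i.d. from an unknown law $\Phi$, and let $q_i=f(p_i)+\zeta_i$. The response noise $\zeta_i$ is a centered random function, as in footnote 1 of [17], and may be zero. We observe $P_0$ and $(P_i,Q_i)_{i=1}^N$, where

$$P_i=\{(u_{il},\,p_i(u_{il})+\xi_{il})\}_{l=1}^n,\qquad Q_i=\{(v_{il},\,q_i(v_{il})+\xi'_{il})\}_{l=1}^n .$$

The points $u_{il},v_{il}$ are uniform on unit cubes. The inputs, points and noises are mutually independent, and each family is identically distributed. The risk of a prediction $\hat q_0$ is $\mathbb E\|\hat q_0-f(p_0)\|^2$.

### 3.1 Basis Functions and Projections

Let $\{\varphi_j\}_{j\ge1}$ denote a uniformly bounded orthonormal basis on either cube. We identify a function $h$ with its coefficients $(h_j)$ and write

$$\|h\|_a^2=\sum_j j^{2a}|h_j|^2,\qquad \|h\|=\|h\|_0,\qquad \mathcal I=\{p:\|p\|_\gamma\le1\}.$$

After sorting the basis, the anisotropic ellipsoid of [17] with exponents $\gamma_i$ lies in a multiple of $\mathcal I$, where $1/\gamma=\sum_i1/\gamma_i$. The $j$th coefficient of $p_i$ is estimated by

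$$a_j(P_i)=\frac1n\sum_{l}\big(p_i(u_{il})+\xi_{il}\big)\varphi_j(u_{il}),$$

and $a_j(Q_i)$ is defined likewise.

### 3.2 Function to Function Mapping

Fix $0\le t<\gamma$ and $B,R,\beta>0$, and put $\kappa=\gamma-t$. The mapping $f$ is defined on the convex set $\mathcal I_R=\{p+h:p\in\mathcal I,\ \|h\|_t<R\}$. Its Fréchet derivatives are measured by

$$M_l=\sup\big\{\|f^{(l)}(x)[h,\dots,h]\|:\ x\in\mathcal I_R,\ \|h\|_t\le1\big\}.$$

Among mappings with $\sup_{p\in\mathcal I}\|f(p)\|_\beta\le B$, we consider

$$\mathcal G_g=\{f\in C^\infty:M_l\le B\,(l!)^gR^{-l}\text{ for all }l\ge0\},\qquad \mathcal C_k=\{f\in C^k:M_0,\dots,M_k\le B\},$$

for $g\ge1$ and integers $k\ge1$. The class $\mathcal G_1$ consists of analytic mappings, and the $\mathcal G_g$ are the Gevrey classes.

For suitable $B$ and $R$, the class $\mathcal G_1$ contains any mapping with such outputs that is bounded and holomorphic on a complex neighborhood of $\mathcal I$. Examples include:

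- the kernel mixtures of [17], of any fixed bandwidth, with $t=0$;
- smooth thresholding $q=\tanh(p)$ of periodic functions, with $t>1/2$;
- the solution operator of $-\nabla\cdot(e^p\nabla q)=h$ on a torus of dimension $d\le3$, with $t>1/2$, $\gamma>1/2+1/d$ and $\beta=2/d$ (see [5] for holomorphy).

## 4 Triple-Basis Estimator

### 4.1 Algorithm

The estimator has parameters $s,D,r$ and $\sigma$.

1. Draw independent $\omega_i\sim\mathcal N(0,\sigma^{-2}I_s)$ and $b_i\sim\mathrm{Unif}[0,2\pi]$ for $i\le D$. Put $z_i(x)=\cos\big(\sum_{j\le s}\omega_{ij}x_j+b_i\big)$.
2. Compute $X_i=(a_j(P_i))_{j\le s}$ for $0\le i\le N$.
3. For each $j\le r$, regress $a_j(Q_i)$ on $(z_1(X_i),\dots,z_D(X_i))$ by ordinary least squares. Clip the fitted function to $[-Bj^{-\beta},Bj^{-\beta}]$ and call it $\hat f_j$.
4. Predict $\hat q_0=\sum_{j\le r}\hat f_j(X_0)\varphi_j$.

### 4.2 Evaluation Computational Complexity

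Our risk bound uses

$$D=s=\Big\lfloor\min\big\{N^{1/(2\kappa+1)},\ (n/\log^2n)^{1/(2\gamma+1)}\big\}\Big\rfloor,\qquad r=\lceil D^{\kappa/\beta}\rceil .\tag{2}$$

For $\beta>1/2$ and $n\ge3$ we have $r\le n$. A prediction then costs $O(sn+Ds+rD)=O(n^{1+1/(2\gamma+1)})$, however large $N$ is. The corresponding cost in [17] is $O(n^2\log n)$.

## 5 Theory

Throughout, $L=\log D$.

### 5.1 Assumptions

The law $\Phi$ is any probability measure on $\mathcal I$. For the risk bound only, we also assume:

- **A.1** $\gamma>1/2$ and $\beta>1/2$.
- **A.2** $\mathbb E\|\zeta_i\|^2\le\varsigma^2$, and the errors $\xi_{il},\xi'_{il}$ are centered and sub-Gaussian with parameter $\varsigma>0$.

### 5.2 Approximation Upperbound

Define

$$\mathrm{err}_\lambda(f,\Phi)^2=\mathbb E\min_{\psi_1,\dots,\psi_D\in L_2}\Big\{\int\Big\|f-\sum_i\psi_iz_i\Big\|^2d\Phi+\lambda\sum_i\|\psi_i\|^2\Big\},$$

where the expectation is over the features. Let $\mathrm{err}(\mathcal G_g)$ be the supremum of $\mathrm{err}_0(f,\Phi)$ over $f\in\mathcal G_g$ and all $\Phi$.

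**Theorem 5.1.** *For every $\eta>0$ there is $C=C(\gamma,t,\eta)$ with the following property. Suppose that $D\ge C$, $1\le k\le L/C$, $CL^{-\gamma-1/2}\le\sigma\le L^{-1/2}$, and*

$$\delta:=C(\sigma\sqrt L)^{\kappa/\gamma}\le R .$$

*Then for every $s$, every $\Phi$ and every $f\in C^k(\mathcal I_R)$, with $\lambda=D^{-2\gamma}$,*

$$\mathrm{err}_\lambda(f,\Phi)\le D^{-\kappa+\eta}\sum_{l<k}\frac{M_l\delta^l}{l!}+\frac{M_k\delta^k}{k!}+M_1s^{-\kappa}.\tag{3}$$

All proofs are in the appendix. The second term of (3) is the error of a Taylor polynomial on a ball of radius $\delta$. The first is the price of reproducing all these polynomials with $D$ features. The penalty shows that output weights of polynomial size suffice.

### 5.3 The Bandwidth Window

Put

$$\underline\sigma=L^{-\frac12-\gamma},\qquad \overline\sigma=L^{-\frac12-\frac{(g-1)\gamma}{\kappa}} .$$

We say that $\sigma=\sigma_D$ is *in the window* if $\sigma/\underline\sigma\to\infty$ and $\sigma/\overline\sigma\to0$.

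**Theorem 5.2.** *Let $g\ge1$ and $D\to\infty$.*

*(a) If $\sigma$ is in the window and $s\ge D$, then $\mathrm{err}(\mathcal G_g)=D^{-\kappa+o(1)}$.*

*(b) If $\sigma/\underline\sigma\to0$ or $\sigma/\overline\sigma\to\infty$, then $\mathrm{err}(\mathcal G_g)=D^{-o(1)}$ for every choice of $s=s_D$.*

Part (b) concerns the whole span of the features, so it holds however the output weights are fitted.

The window is nonempty exactly when $g<1+\kappa$. For analytic mappings, the single choice $\sigma=1/(\sqrt L\log L)$ works for all $\gamma,t,B,R$. The choice $\sigma=\underline\sigma\log L$ works for all $g<1+\kappa$ at once.

The next result shows that the resolution in Theorem 5.1 is sharp up to a constant. Call $f$ *of type $\Omega$* if $M_l\le\Omega^l$ for all $l$, with $R=\infty$.

**Corollary 5.3.** *For each $\eta>0$ there is $C$ such that the following holds whenever $s\ge D\ge C$ and $C\underline\sigma\le\sigma\le L^{-1/2}$. Let $\Omega_*=L(\sigma\sqrt L)^{-\kappa/\gamma}$. Every $f$ of type $\Omega_*/C$ has $\mathrm{err}_0(f,\Phi)\le D^{-\kappa+\eta}$ for every $\Phi$. Some $f$ of type $C\Omega_*$ has $\mathrm{err}_0(f,\Phi)\ge1/6$ for some $\Phi$.*

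### 5.4 Risk Upperbound

**Theorem 5.4.** *Assume A.1 and A.2, choose $s,D,r$ by (2), and let $\min(N,n)\to\infty$. The following bounds hold uniformly over $\Phi$ and over the class, where $C_0$ is a sufficiently large constant.*

*(a) If $f\in\mathcal G_g$, $g<1+\kappa$, and $\sigma$ is in the window, then*

$$\mathbb E\|\hat q_0-f(p_0)\|^2\le N^{-\frac{2\kappa}{2\kappa+1}+o(1)}+n^{-\frac{2\kappa}{2\gamma+1}+o(1)} .$$

*(b) If $f\in\mathcal G_g$, $g\ge1+\kappa$, and $\sigma=C_0\underline\sigma$, the risk is at most $\exp\{-c(\log\min(N,n))^{\kappa/(g-1)}\}$ for some $c>0$.*

*(c) If $f\in\mathcal C_k$ and $\sigma=C_0\underline\sigma$, the risk is $O\big((\log\min(N,n))^{-2k\kappa}\big)$.*

On the class of [17], part (a) applies with $\kappa=\gamma$. For $N\ge n$ it more than doubles the exponent of $n$ in (1), using fewer than $\sqrt n$ features.

The term in $n$ is the usual rate for estimating $p_0$ and plugging the estimate into a known $f$. We do not claim that it is optimal.

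### 5.5 Lowerbounds for All Methods

The following benchmarks come from standard constructions. Related bounds for other classes appear in [7, 9, 13].

**Proposition 5.5.**

*(a) For each $D$ there is a law $\Phi$ under which any $D$ scalar features have worst-case error at least $D^{-\kappa-o(1)}$ over $\mathcal G_1$. The features may be random and may depend on $\Phi$.*

*(b) Let $\zeta_i\sim\mathcal N(0,\varsigma^2)\varphi_1$, and suppose even that all functions are observed exactly. The minimax risk over $f$ and $\Phi$ is at least:*

- *$N^{-2\kappa/(2\kappa+1)-o(1)}$ on every $\mathcal G_g$;*
- *$\exp\{-C(\log N)^{\kappa/(g-1)}\}$ on $\mathcal G_g$ for $g>1$;*
- *$c(\log N)^{-2k\kappa}$ on $\mathcal C_k$.*

Thus, in the model with response noise, the dependence on $N$ in Theorem 5.4 is minimax. It is sharp up to $N^{o(1)}$ in (a), up to the constant $c$ in (b), and up to a constant factor in (c). In case (a), the count $D=N^{1/(2\kappa+1)}$ is also the least possible up to $N^{o(1)}$.

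## 6 Conclusion

One untrained isotropic layer, followed by least squares, achieves the optimal approximation and estimation exponents for analytic mappings between function spaces. It does so in an explicit window of bandwidths, and it has no polynomial approximation rate outside that window. The exponents at the two edges of the window, and the size of the $D^{o(1)}$ factors, remain open.

## References

[1] B. Adcock, N. Dexter, S. Moraga. Optimal deep learning of holomorphic operators between Banach spaces. arXiv:2406.13928.

[2] G. S. Alberti, M. Holzleitner, L. Rosasco, M. Santacesaria. Kernel-based learning of analytic operators and parametric PDEs. arXiv:2611.09612.

[3] F. Bach. On the equivalence between kernel quadrature rules and random feature expansions. *JMLR*, 2017.

[4] S. Brugiapaglia, N. R. Franco, N. H. Nelsen. A short tour of operator learning theory. arXiv:2603.00819.

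[5] A. Cohen, R. DeVore. Approximation of high-dimensional parametric PDEs. *Acta Numerica*, 2015.

[6] L. Györfi, M. Kohler, A. Krzyżak, H. Walk. *A Distribution-Free Theory of Nonparametric Regression*. Springer, 2002.

[7] L. D. Hoang, S. Wang, J. Zech. Minimax operator learning for holomorphic maps between Hilbert spaces. arXiv:2610.07295.

[8] S. Janson. *Gaussian Hilbert Spaces*. Cambridge, 1997.

[9] N. Kovachki, S. Lanthaler, H. Mhaskar. Data complexity estimates for operator learning. arXiv:2405.15992.

[10] D. Krieg. Optimal Monte Carlo methods for $L^2$-approximation. *Constr. Approx.*, 2019.

[11] S. Lanthaler, N. H. Nelsen. Error bounds for learning with vector-valued random features. arXiv:2305.17170.

[12] H. Lin, M. Reimherr. Misspecified spectral algorithms with fixed-bandwidth Gaussian kernels are minimax optimal. arXiv:2501.10870.

[13] A. Mas. Lower bound in regression for functional data by representation of small ball probabilities. *Electron. J. Stat.*, 2012.

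[14] S. Mei, T. Misiakiewicz, A. Montanari. Generalization error of random feature and kernel methods: hypercontractivity and kernel matrix concentration. *Appl. Comput. Harmon. Anal.*, 2022.

[15] P. Ming, H. Yu. Spectral convergence of random feature method in multiple dimensions. arXiv:2609.03401.

[16] M. Nguyen, N. Mücke. Random features for operator-valued kernels. arXiv:2603.00971.

[17] J. Oliva, W. Neiswanger, B. Póczos, E. Xing, J. Schneider. Fast function to function regression. arXiv:1410.7414.

[18] J. Oliva, W. Neiswanger, B. Póczos, J. Schneider, E. Xing. Fast distribution to real regression. *AISTATS*, 2014.

[19] A. Rahimi, B. Recht. Random features for large-scale kernel machines. *NIPS*, 2007.

[20] N. Reinhardt, S. Wang, J. Zech. Statistical learning theory for neural operators. arXiv:2412.17582.

[21] A. Rudi, L. Rosasco. Generalization properties of learning with random features. *NIPS*, 2017.

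[22] A. van der Vaart, J. H. van Zanten. Adaptive Bayesian estimation using a Gaussian random field with inverse Gamma bandwidth. *Ann. Statist.*, 2009.

[23] G. Wasilkowski, H. Woźniakowski. The power of standard information for multivariate approximation in the randomized setting. *Math. Comp.*, 2007.

## Appendix

We write $|\cdot|$ for the Euclidean norm and $\mathrm i=\sqrt{-1}$. For a multi-index $\nu$, we put $|\nu|=\sum_j\nu_j$ and $y^\nu=\prod_jy_j^{\nu_j}$. Auxiliary symbols are local to each part.

### A. Approximation by Random Features

In the window, a feature can have Hermite degree far above $L$, so a direct use of hypercontractivity loses more than any power of $D$. We avoid this by working with narrower, shifted Gaussian laws whose densities are at most a small power of $D$ times that of the true law.

Lemma A.1 approximates the Hermite components belonging to one such law. Lemma A.2 deduces a bound for a plane wave times a polynomial. The theorem follows by writing $f$, up to a Taylor remainder, as a mixture of such products.

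**Reductions.** Truncating $p\in\mathcal I$ after $s$ coordinates leaves the features unchanged and moves $f(p)$ by at most $M_1s^{-\kappa}$. This accounts for the last term of (3), so we assume that $\Phi$ is supported in $\mathcal I\cap\mathbb R^s$. We may then enlarge $s$ freely, because extra coordinates vanish on the support.

Allow complex functions and weights, and write $\mathcal E(F)=\mathrm{err}_\lambda(F,\Phi)$ with $\lambda=D^{-2\gamma}$. For real $F$ this changes nothing. For fixed features and scalar $F$, the penalized minimum is the quadratic form

$$\Big\langle F,\ \lambda\big(\lambda+\textstyle\sum_iz_i\otimes z_i\big)^{-1}F\Big\rangle_{L_2(\Phi)} .$$

Its square root is a Hilbert norm that is invariant under conjugation and at most $\|F\|_{L_2(\Phi)}$. Hence $\mathcal E$ is a norm bounded by $\|\cdot\|_{L_2(\Phi)}$, and $\mathcal E^2$ is additive over output coordinates.

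**Parameters.** Let $\varepsilon\in(0,e^{-3})$, to be chosen last, and set

$$A=8(\gamma+1),\quad \alpha=\log\tfrac1\varepsilon,\quad \rho=\varepsilon L,\quad K=\lceil AL/\alpha\rceil,\quad J=\lceil(\sigma^2\rho)^{-1/(2\gamma)}\rceil .$$

If $C$ is large in terms of $\varepsilon$, the hypotheses give

$$k\le\rho,\qquad J\le\rho,\qquad J^{-\gamma}\le\sigma\sqrt\rho\le(2/J)^\gamma,\qquad\varepsilon^K\le D^{-A}.\tag{4}$$

We assume $s>J$.

Write $X\lessapprox Y$ if $X\le D^{\eta(\varepsilon)}Y$ for all $D\ge D_0(\varepsilon)$, where $\eta(\varepsilon)\to0$ as $\varepsilon\to0$. Here $\eta(\cdot)$ and $D_0(\cdot)$ may depend on $\gamma,t$ and on nothing else. Each of $L$, $D^{1/\alpha}$, $(2\alpha)^K$ and $e^{\alpha\rho}=\varepsilon^{-\rho}$ is $\lessapprox1$. So is any product of fixed powers of them.

Define

$$w_j=\max(1,j/J),\qquad \Gamma_j=\begin{cases}\tfrac12\sigma^{-2}(j/J)^{2\gamma},&j\le J,\\ \sigma^{-2},&j>J,\end{cases}\qquad y_j=\Gamma_j^{1/2}x_j,$$

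and let $|y|_*^2=\sum_jw_j^{2t}|y_j|^2$. By (4), every $x\in\mathcal I$ satisfies

$$|y|^2\le|y|_*^2\le\sum_jw_j^{2\gamma}y_j^2\le\sigma^{-2}J^{-2\gamma}\le\rho.\tag{5}$$

Let $\Lambda_T=\{\nu:|\nu|\le K,\ w^\nu\le T\}$. We have $\sum_jw_j^{-1-1/\alpha}\le(1+\alpha)J$, and $(1-v/2)^{-1}\le e^v$ on $[0,1]$. Therefore, for $0<T\le D$,

$$|\Lambda_T|\le\sum_\nu2^{K-|\nu|}\Big(\frac T{w^\nu}\Big)^{1+1/\alpha}\le UT,\qquad U:=D^{1/\alpha}2^Ke^{(1+\alpha)J}\lessapprox1.\tag{6}$$

Call $\mu\in\mathbb R^s$ *admissible* if it is supported on the first $J$ coordinates and $\sigma^2|\mu|^2\le\rho$. Write $\chi_\omega(x)=e^{\mathrm i\langle\omega,x\rangle}$.

**Lemma A.1.** *Let $\mu$ be admissible and let $\phi_\nu(x)=\chi_\mu(x)e^{-|y|^2/2}(\mathrm iy)^\nu/\sqrt{\nu!}$. For all $c_\nu\in L_2$,*

$$\mathcal E\Big(\sum_{|\nu|\le K}c_\nu\phi_\nu\Big)^2\lessapprox D^{-2\gamma-1}\sum_\nu\|c_\nu\|^2 .$$

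*Proof.* By additivity and scaling we may take scalar $c_\nu$ with $\sum|c_\nu|^2=1$. Put $\phi=\sum c_\nu\phi_\nu$.

*Change of measure.* Let $\pi=\mathcal N(0,\sigma^{-2}I)$ and $\pi'=\mathcal N(\mu,\Gamma)$, where $\Gamma=\operatorname{diag}(\Gamma_j)$. For $j\le J$ we have $\Gamma_j\le\sigma^{-2}/2$ and $\omega_j^2\le2(\omega_j-\mu_j)^2+2\mu_j^2$. Hence

$$\frac{d\pi'}{d\pi}\le\prod_{j\le J}\sqrt2\,(J/j)^\gamma e^{\sigma^2\mu_j^2}\le W:=2^{J/2}e^{\gamma J+\rho}\lessapprox1 .$$

Let $H_\nu(\omega)$ be the orthonormal Hermite polynomials in $\Gamma^{-1/2}(\omega-\mu)$. Their generating function gives $\chi_\omega=\sum_\nu H_\nu(\omega)\phi_\nu$. Thus $\phi=\mathbb E_{\pi'}[H(\omega)\chi_\omega]$, where $H=\sum c_\nu H_\nu$.

*One Monte Carlo step.* Let $m_0=\lceil2\gamma\log_2D\rceil$, and form $m_0+1$ disjoint batches of $D'=\lfloor D/(m_0+1)\rfloor$ features. Let $d_m(F)^2$ be the penalized minimum that uses only the first $m$ batches. Put

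$$\Delta_m=\mathbb E\,\mathbb E_{\pi'}\,d_m(\chi_\omega)^2=\sum_\nu\mathbb E\,d_m(\phi_\nu)^2,$$

where the equality is Parseval's identity. Note that $\Delta_0=1$.

Give the features of batch $m+1$ the weights

$$\psi_i=\frac{2e^{-\mathrm ib_i}}{D'}\,\frac{d\pi'}{d\pi}(\omega_i)\,H(\omega_i).$$

Averaging $2e^{-\mathrm ib_i}z_i$ over $b_i$ gives $\chi_{\omega_i}$. So $\hat\phi=\sum\psi_iz_i$ has mean $\phi$, and it is independent of $d_m$. Moreover,

$$d_{m+1}(\phi)^2\le d_m(\phi-\hat\phi)^2+\lambda\sum|\psi_i|^2 ,$$

and $d_m(z_i)\le d_m(\chi_{\omega_i})\le1$ by conjugation invariance. Taking the variance in the Hilbert norm $d_m$ gives

$$\mathbb E\,d_{m+1}(\phi)^2\le\frac{4W}{D'}\Big(\mathbb E\,\mathbb E_{\pi'}\big[|H|^2d_m(\chi_\omega)^2\big]+\lambda\Big).$$

Gaussian hypercontractivity [8, Ch. 5] states that a polynomial of degree at most $K$ satisfies $\|H\|_{L_{2\alpha}}^2\le(2\alpha-1)^K\|H\|_{L_2}^2$. By Hölder's inequality and $d_m(\chi_\omega)\le1$, the double expectation above is at most $(2\alpha)^K\Delta_m^{1-1/\alpha}$. Considering the cases $\Delta\ge\lambda$ and $\Delta<\lambda$ shows that $\Delta^{1-1/\alpha}\le\lambda^{-1/\alpha}(\Delta+\lambda)$. Hence

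$$\mathbb E\,d_{m+1}(\phi)^2\le V(\Delta_m+2\lambda),\qquad V:=\frac{4W(2\alpha)^K\lambda^{-1/\alpha}}{D'}\lessapprox\frac1D.\tag{7}$$

*Iteration.* Let $T=1/(2UV)$, so that $T\le D\lessapprox T$. By (4) and (5), on $\mathcal I$,

$$\sum_{\nu\notin\Lambda_T}|\phi_\nu|^2\le T^{-2\gamma}\sum_\nu\frac{(w^\nu)^{2\gamma}y^{2\nu}}{\nu!}+\sum_{l>K}\frac{\rho^l}{l!}\le e^\rho T^{-2\gamma}+\varepsilon^Ke^{\rho/\varepsilon}\le2e^\rho T^{-2\gamma}.$$

Apply (7) to each $\phi_\nu$ with $\nu\in\Lambda_T$. Since $|\Lambda_T|V\le1/2$ by (6), we get

$$\Delta_{m+1}\le\tfrac12\Delta_m+3e^\rho T^{-2\gamma}.$$

It follows that $\Delta_{m_0}\le2^{-m_0}+6e^\rho T^{-2\gamma}\lessapprox\lambda$. One more use of (7) gives $\mathcal E(\phi)^2\lessapprox\lambda/D$. ∎

**Lemma A.2.** *Let $\mu$ be admissible. Let $\Pi$ be an $L_2$-valued polynomial with $\|\Pi(y)\|\le e^{|y|_*^2/2}$ for all $y\in\mathbb C^s$. Then $\mathcal E(\chi_\mu\Pi(y))\lessapprox D^{-\kappa}$.*

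*Proof.* Let $F(y)=e^{\sum_jy_j^2/2}\,\Pi(y)=\sum_\nu a_\nu y^\nu$, so that $\|F(y)\|\le e^{|y|_*^2}$ on $\mathbb C^s$.

*Truncating the degree.* On the complex ball $|y|_*^2\le\rho$, Cauchy's estimate along the circle $\varepsilon^{-1/2}e^{\mathrm i\theta}y$ bounds the degree-$l$ part of $F$ by $\varepsilon^{l/2}D$. So the part $F_K$ of degree at most $K$ satisfies, on this ball,

$$\|F-F_K\|\le\varepsilon^{K/2}D\le D^{-\gamma},\qquad\|F_K\|\le2e^\rho .$$

*Truncating to $\Lambda_D$.* Define the Riesz mean

$$F^\flat(y)=\sum_{\nu\in\Lambda_D}\big(1-(w^\nu/D)^{2\kappa}\big)a_\nu y^\nu .$$

If $X$ is a standard Cauchy variable and $v>0$, then $\min(1,v^{2\kappa})=v^\kappa e^{-\kappa|\log v|}=\mathbb E\,v^{\kappa(1+\mathrm iX)}$. Taking $v=w^\nu/D$ term by term yields

$$F_K(y)-F^\flat(y)=\mathbb E\Big[D^{-\kappa(1+\mathrm iX)}F_K\big((w_j^{\kappa(1+\mathrm iX)}y_j)_j\big)\Big].$$

For $x\in\mathcal I$, the argument of $F_K$ lies in the ball above, by (5) and $\kappa+t=\gamma$. Hence $\|F(y)-F^\flat(y)\|\le3e^\rho D^{-\kappa}$ on $\mathcal I$.

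*Bounding the coefficients.* Cauchy's estimate on the torus $|y_j|=\sqrt{\nu_j}\,w_j^{-t}$ gives

$$\|a_\nu\|\le e^{|\nu|}(w^\nu)^t\prod_j\nu_j^{-\nu_j/2}.$$

So $\nu!\,\|a_\nu\|^2\le e^{2K}D^{2t}$ on $\Lambda_D$. By (6), $\chi_\mu e^{-|y|^2/2}F^\flat=\sum c_\nu\phi_\nu$ with $\sum\|c_\nu\|^2\lessapprox D^{1+2t}$. Lemma A.1 bounds the squared $\mathcal E$-norm of this function by $\lessapprox D^{-2\gamma+2t}=D^{-2\kappa}$. Since $\chi_\mu\Pi=\chi_\mu e^{-|y|^2/2}F$ for real $y$, the lemma follows. ∎

**Proof of Theorem 5.1.** Write $x=(u,v)$ with $u\in\mathbb R^J$. Put

$$\tau=\sigma\sqrt{A/\varepsilon},\qquad a=\tau\sqrt{AL}=(A/\varepsilon)\,\sigma\sqrt\rho,\qquad\bar M=\sum_{l<k}M_l\delta^l/l! .$$

By (4), $a\ge J^{-\gamma}$. If $C\ge2^{t+1}A/\varepsilon$, then also

$$J^{-\kappa}\le J^ta\le\delta/2.\tag{8}$$

Let $Z,Z'$ be independent standard Gaussian vectors in $\mathbb R^J$.

*Step 1: localization.* Let $\mathcal K\subset\mathbb R^J$ consist of the points within Euclidean distance $a$ of $\{u:\|u\|_\gamma\le1\}$. For $c\in\mathcal K$ we have $(c,0)\in\mathcal I_R$ by (8). Let $f_c$ be the Taylor polynomial of $f$ at $(c,0)$, of degree $k-1$. Define

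$$\tilde f(x)=\mathbb E\big[\mathbf 1\{u+\tau Z\in\mathcal K\}\,f_{u+\tau Z}(x)\big]=(2\pi\tau^2)^{-J/2}\int_{\mathcal K}e^{-|u-c|^2/(2\tau^2)}f_c(x)\,dc.\tag{9}$$

Let $x\in\mathcal I$. The indicator vanishes with probability at most $\mathbb P(|Z|^2>AL)\le2^{J/2}D^{-A/4}$. Also,

$$\|x-(u+\tau Z,0)\|_t\le J^t\tau|Z|+J^{-\kappa},\qquad(\mathbb E|Z|^k)^{1/k}\le\sqrt{J+k}\le\sqrt{AL}.$$

Taylor's theorem, Minkowski's inequality and (8) give

$$\|f(x)-\tilde f(x)\|\le2^{J/2}D^{-A/4}\bar M+M_k\delta^k/k!.\tag{10}$$

*Step 2: one local piece.* For a polynomial $P$, the Fourier transform of $P$ times the standard Gaussian density is $\omega\mapsto e^{-|\omega|^2/2}\,\mathbb EP(Z'-\mathrm i\omega)$. By Fourier inversion in $u$,

$$e^{-|u-c|^2/(2\tau^2)}f_c(x)=\mathbb E_Z\big[e^{\mathrm i\langle Z,u-c\rangle/\tau}\,\Pi_{c,Z}(y)\big],\tag{11}$$

where

$$\Pi_{c,Z}(y)=\mathbb E_{Z'}f_c\big(c+\tau(Z'-\mathrm iZ),\ (\sigma y_j)_{j>J}\big).$$

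We now bound $\Pi_{c,Z}$ on $\mathbb C^s$. A real homogeneous polynomial $P$ of degree $l$ satisfies

$$P(h'+\mathrm ih'')=\frac{2^l}{2\pi}\int_0^{2\pi}e^{\mathrm il\theta}P(h'\cos\theta+h''\sin\theta)\,d\theta .$$

Hence $\|f_c((c,0)+h)\|\le\sum_{l<k}M_l(2\|h\|_t)^l/l!$ for complex $h$.

Take $h=(\tau(Z'-\mathrm iZ),(\sigma y_j)_{j>J})$, and let $S^2=|Z|^2+|Z'|^2+|y|_*^2$. Since $\sigma\le\tau$, (8) gives $2\|h\|_t\le2J^t\tau S\le\delta S/\sqrt{AL}$. Therefore

$$\|f_c((c,0)+h)\|\le\bar M\max\{1,S^2/(AL)\}^{k/2}\le\bar Me^{kS^2/(2AL)}\le\bar Me^{S^2/8}.$$

Averaging over $Z'$ gives

$$\|\Pi_{c,Z}(y)\|\le\bar M\,(4/3)^{J/2}e^{|Z|^2/8}e^{|y|_*^2/8}.$$

If $|Z|^2\le AL$, then $\mu=(Z/\tau,0)$ is admissible and Lemma A.2 applies. If $|Z|^2>AL$, we bound $\mathcal E$ by the supremum over $\mathcal I$, using (5) and $1\le D^{-A/8}e^{|Z|^2/8}$. In both cases,

$$\mathcal E(\chi_\mu\Pi_{c,Z})\lessapprox\bar MD^{-\kappa}e^{|Z|^2/4}.$$

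Since $\mathbb Ee^{|Z|^2/4}=2^{J/2}\lessapprox1$, the function (11) has $\mathcal E$-norm $\lessapprox\bar MD^{-\kappa}$, uniformly in $c$.

*Step 3: summing the pieces.* Because $a\ge J^{-\gamma}$, the set $\mathcal K$ lies in the ellipsoid with semi-axes $2a(J/j)^\gamma$. The unit ball of $\mathbb R^J$ has volume at most $(2\pi e/J)^{J/2}$, and $J\le\rho$. So

$$(2\pi\tau^2)^{-J/2}\operatorname{vol}\mathcal K\le(4eAL/J)^{J/2}e^{\gamma J}\le(4eA/\varepsilon)^{\rho/2}e^{\gamma\rho}\lessapprox1 .$$

By (9) and the triangle inequality, $\mathcal E(\tilde f)\lessapprox\bar MD^{-\kappa}$. Combine this with (10). Choose $\varepsilon$ so that the accumulated exponent is at most $\eta$, and then choose $C$. ∎

### B. The Bandwidth Window

**Lemma B.1.** *For each $\epsilon\in(0,1)$ there is $C_1\ge1$ such that the following holds for all large $D$ and all $s\ge D^\epsilon$. In each case below there is a law $\Phi$ on $\mathcal I$ under which, with probability at least $1/2$, the function $F$ is at $L_2(\Phi)$-distance at least $1/4$ from the span of the features.*

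*(i) $\sigma\le\underline\sigma/C_1$ and $F=1$.*

*(ii) $\sigma\ge D^{-\gamma}$, the index $j$ satisfies $\sigma\sqrt L\,j^\gamma\ge C_1$, and $F(x)=\cos(\pi kj^\gamma x_j)$ with $k=\lceil\epsilon L\rceil$.*

*Proof of (i).* We show that the features are almost orthogonal to each other and to $F$.

Let $d=\lceil L\rceil\le s$ and $h=d^{-\gamma-1/2}$. Let $\Phi$ be uniform on $[-h,h]^d\subset\mathcal I$, with characteristic function $\hat\Phi(\omega)=\prod_{j\le d}\sin(h\omega_j)/(h\omega_j)$.

Suppose that $\omega$ has independent centered Gaussian coordinates, each of variance at least $\sigma^{-2}$. Since $\int(\sin x/x)^2dx=\pi$,

$$\mathbb E\hat\Phi(\omega)^2\le\big(\sqrt{\pi/2}\,\sigma/h\big)^d\le D^{-7}$$

for large $C_1$. By Markov's inequality, with probability at least $1-3/D$ we have $|\hat\Phi|\le D^{-2}$ at all the points $\omega_i$, $\omega_i+\omega_{i'}$, and $\omega_i-\omega_{i'}$ (the last for $i\ne i'$).

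On this event the Gram matrix of the features is entrywise within $D^{-2}$ of $I/2$, and $|\langle z_i,1\rangle|\le D^{-2}$. The projection of $1$ on the span therefore has squared norm at most $4D^{-3}$.

*Proof of (ii).* We take $\Phi=(\Phi_1+\Phi_2)/2$. The first component forces the weights to be small. The second shows that small weights cannot produce $F$. Let $G=\sum_i\psi_iz_i$ with real $\psi_i$.

*The first component.* Let $k_0=\lceil4/\epsilon\rceil$, $d=\lfloor D^\epsilon/k_0\rfloor$ and $h=k_0^{-1/2}D^{-\gamma}\le\sigma$. Split the first $k_0d$ coordinates into blocks $B_1,\dots,B_{k_0}$ of size $d$. Let $\Phi_1$ be the law of $h\sum_l\theta_l\varphi_{j_l}\in\mathcal I$, where the signs $\theta_l$ and the indices $j_l\in B_l$ are independent and uniform. Averaging over the signs gives

$$\mathbb E_\theta[\theta_1\cdots\theta_{k_0}G]=\sum_i\psi_i\cos(b_i+k_0\pi/2)\prod_l\sin(h\omega_{ij_l}).\tag{12}$$

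Put $v=\mathbb E\sin^2(h\omega_{11})\ge0.4\,h^2/\sigma^2$. The variables $\sin(h\omega_{ij'})/\sqrt v$ are independent and centered, have unit variance, and are bounded in modulus by $2|\sigma\omega_{ij'}|$. By Bernstein's inequality and a union bound, with probability tending to one,

$$\Big|\frac1{dv}\sum_{j'\in B_l}\sin(h\omega_{ij'})\sin(h\omega_{i'j'})-\mathbf 1\{i=i'\}\Big|\le d^{-1/3}\quad\text{for all }i,i',l.$$

The entrywise product of these $k_0$ normalized Gram matrices has diagonal $1+o(1)$ and off-diagonal entries at most $d^{-k_0/3}=o(1/D)$. Its least eigenvalue is therefore at least $1/2$. Also, $\min_i|\cos(b_i+k_0\pi/2)|\ge D^{-2}$ with probability tending to one.

On these events, (12) and Jensen's inequality give $\|G\|_{L_2(\Phi_1)}^2\ge\frac12v^{k_0}D^{-4}\sum\psi_i^2$. So there is $C'=C'(\epsilon,\gamma)$ such that, for all $\psi$,

$$\sum_i|\psi_i|\le D^{C'}\sigma^{k_0}\|G\|_{L_2(\Phi_1)}.\tag{13}$$

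*The second component.* Let $\Phi_2$ be the law of $(m/k)j^{-\gamma}\varphi_j$ with $m\sim\mathrm{Bin}(k,1/2)$. Under it, $F=(-1)^m$. Set $\omega_{ij}=0$ if $j>s$. With probability tending to one, $\max_i|\omega_{ij}|\le2\sqrt L/\sigma$, and then

$$\big|\mathbb E_m[(-1)^mz_i]\big|\le\Big|\sin\frac{\omega_{ij}}{2kj^\gamma}\Big|^k\le\Theta^{-k},\qquad\Theta:=\epsilon\sigma\sqrt L\,j^\gamma\ge\max(\epsilon C_1,\sigma).$$

Suppose that $\|F-G\|_{L_2(\Phi)}<1/4$. Then $\|G\|_{L_2(\Phi_1)}\le2$ and $\mathbb E_m[(-1)^mG]\ge1/2$. By (13), for $C_1\ge1/\epsilon$ and large $D$,

$$\tfrac12\le2D^{C'}\Theta^{k_0-k}\le2D^{C'}(\epsilon C_1)^{-\epsilon L/2}.$$

This is false when $C_1$ is large. ∎

**Proof of Theorem 5.2.** (a) For $f\in\mathcal G_g$ and $l\le k$,

$$M_l\delta^l/l!\le B(k^{g-1}\delta/R)^l.\tag{14}$$

Fix $\eta$ and take $k=\lfloor L/C\rfloor$ in Theorem 5.1. In the window, $L^{g-1}\delta=C(\sigma/\overline\sigma)^{\kappa/\gamma}\to0$. So the sum in (3) is eventually at most $2B$, and the remainder decays faster than every power of $D$. As $\eta$ is arbitrary, the upper bound follows. The lower bound is Proposition 5.5(a).

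(b) Clearly $\mathrm{err}(\mathcal G_g)\le B$. Fix $\epsilon\in(0,1)$ and let $D$ be large. There are three cases.

*Case 1: $s<D^\epsilon$.* Take $j=s+1$, let $\Phi$ be uniform on $\pm j^{-\gamma}\varphi_j$, and let $f(x)=B(1+R)^{-1}j^tx_j\varphi_1\in\mathcal G_1$. The features are constant on the support. So the error is $B(1+R)^{-1}j^{-\kappa}\ge cD^{-\epsilon\kappa}$.

*Case 2: $s\ge D^\epsilon$ and $\sigma/\underline\sigma\to0$.* Lemma B.1(i) gives error at least $B/6$ for $f=B\varphi_1$.

*Case 3: $s\ge D^\epsilon$ and $\sigma/\overline\sigma\to\infty$.* Lemma B.1(ii) applies with $j=\lceil L^{(g-1)/\kappa}\rceil$. Its function $F$ has type $\Omega=\pi kj^\kappa\le2^{\kappa+1}\pi\epsilon L^g$. Since $(R\Omega)^l\le(l!)^ge^{g(R\Omega)^{1/g}}$ for all $l$, the mapping

$$f=Be^{-g(R\Omega)^{1/g}}F\varphi_1$$

lies in $\mathcal G_g$. Its error is at least $(B/6)D^{-C''\epsilon^{1/g}}$, with $C''$ independent of $\epsilon$.

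Letting $\epsilon\to0$ proves (b). ∎

**Proof of Corollary 5.3.** Apply Theorem 5.1 with $\eta/2$, call its constant $C_2$, and take $k=\lfloor L/C_2\rfloor$. For $\Omega=\Omega_*/C$ we have $\Omega\delta=C_2L/C$. The three terms of (3) are at most

$$D^{-\kappa+\eta/2+C_2/C},\qquad(e\Omega\delta/k)^k,\qquad L^{1+\kappa}D^{-\kappa}.$$

For large $C$ their sum is at most $D^{-\kappa+\eta}$.

For the second claim, use Lemma B.1(ii) with $\epsilon=1/2$ and $j=\lceil(C_1/(\sigma\sqrt L))^{1/\gamma}\rceil$. The mapping $F\varphi_1$ has type $\pi\lceil L/2\rceil j^\kappa=O(\Omega_*)$. ∎

### C. Risk of the Estimator

We use the following result [6, Theorem 11.3]. Let $m(x)=\mathbb E[Y\mid X=x]$, and suppose that $|m|\le b$ and $\operatorname{Var}(Y\mid X)\le v$. Let $\hat m$ be the least squares fit to $N$ i.i.d. pairs over a linear space $\mathcal S$ of dimension at most $D$, clipped to $[-b,b]$. Then, for a universal constant $c$,

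$$\mathbb E(\hat m(X)-m(X))^2\le c\max(v,b^2)\frac{D(1+\log N)}N+8\inf_{G\in\mathcal S}\mathbb E(G(X)-m(X))^2.\tag{15}$$

**Proof of Theorem 5.4.** Let $(p,\zeta,X,Q)$ be a generic instance, and put $Y_j=a_j(Q)$. Constants $C',c'$ may change from line to line.

*Reduction to approximation.* Condition on the features. We have $m_j(X):=\mathbb E[Y_j\mid X]=\mathbb E[f(p)_j\mid X]$, so $|m_j|\le Bj^{-\beta}$. Moreover,

$$\mathbb E[Y_j^2\mid X]\le B^2j^{-2\beta}+\mathbb E\langle\zeta,\varphi_j\rangle^2+C'/n .$$

These bounds have a bounded sum over $j\le r$, because $\beta>1/2$ and $r\le n$.

For any function $G$,

$$\mathbb E(G(X)-f(p)_j)^2=\mathbb E(G(X)-m_j(X))^2+\mathbb E(m_j(X)-f(p)_j)^2 .$$

Now sum (15) over $j\le r$ and add the output tail, which is at most $B^2r^{-2\beta}$. By (2),

$$\mathbb E\|\hat q_0-f(p_0)\|^2\le C'LD^{-2\kappa}+8\,\mathbb E\inf_\psi\mathbb E_{p,X}\Big\|\sum_i\psi_iz_i(X)-f(p)\Big\|^2.\tag{16}$$

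*Noisy inputs.* Since $\gamma>1/2$, the functions in $\mathcal I$ are uniformly bounded. Given $p$, each coordinate error of $X$ is thus an average of $n$ independent, centered, uniformly sub-Gaussian variables. Let $R'=1+R/2$ and $\mathcal B=\{\|X\|_\gamma\le R'\}$. By (2), for large $D$,

$$\mathbb E\|X-p\|_t^2\le C's^{2t+1}/n+s^{-2\kappa}\le C'D^{-2\kappa},$$

$$\mathbb P(\mathcal B^c)\le2s\,e^{-c'n/s^{2\gamma+1}}\le2n\,e^{-c'\log^2n}\le D^{-2\gamma-1}.$$

Apply Theorem 5.1 to the mapping $x\mapsto f(R'x)$, which is defined on $\mathcal I_{R/(2R')}$ and has derivative bounds $R'^lM_l$. Use the bandwidth $\sigma/R'$ and the law of $X/R'$ given $\mathcal B$. Call the resulting bound $\mathcal A$, and let $G=\sum\psi_iz_i$ be the penalized minimizer.

On $\mathcal B$ we have $\|f(X)-f(p)\|\le M_1\|X-p\|_t$. On $\mathcal B^c$ we have $\|G(X)-f(p)\|^2\le2D\sum\|\psi_i\|^2+2B^2$, and the penalty controls this contribution because $D\,\mathbb P(\mathcal B^c)\le\lambda$. Therefore (16) becomes

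$$\mathbb E\|\hat q_0-f(p_0)\|^2\le C'(LD^{-2\kappa}+\mathcal A^2).$$

*The three classes.* In case (a), the proof of Theorem 5.2(a) gives $\mathcal A\le D^{-\kappa+o(1)}$, and (2) yields the claim.

In cases (b) and (c), take $\eta=\kappa/2$ and $C_0\ge R'C$. Then $\delta\asymp L^{-\kappa}$ and $L\asymp\log\min(N,n)$.

For (b), take $k=\lfloor c'L^{\kappa/(g-1)}\rfloor$. As $\kappa\le g-1$, a small $c'$ ensures both $k\le L/C$ and $k^{g-1}\delta R'/R\le1/2$. By (14), $\mathcal A\le C'(D^{-\kappa/2}+2^{-k})$.

For (c), (3) gives $\mathcal A\le C'(D^{-\kappa/2}+L^{-k\kappa})$ directly. ∎

### D. Lowerbounds for All Methods

**Proof of Proposition 5.5.**

*Random multilinear forms.* Fix an integer $k\ge2$. Split the first $kd$ coordinates into blocks $B_1,\dots,B_k$ of size $d$, and put $T=d^k$. For independent uniform signs $\theta_{\mathbf j}$, indexed by $\mathbf j\in B_1\times\dots\times B_k$, define

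$$f_\theta(x)=c_kd^{-1/2}\sum_{\mathbf j}\theta_{\mathbf j}\prod_{l\le k}\big(j_l^tx_{j_l}\big)\,\varphi_1 .$$

Apply Hoeffding's inequality on a product of $1/(2k)$-nets of the unit sphere, each of size at most $(4k+1)^d$. It shows that the $k$-linear form with coefficients $\theta$ has norm at most $C_k\sqrt d$, except with probability $e^{-d}$. Outside that event, $f_\theta\in\mathcal G_1\subset\mathcal G_g$ if $c_k$ is small.

Let $\Phi$ be uniform on the $T$ points

$$x^{\mathbf j}=k^{-1/2}(kd)^{-\kappa}\sum_lj_l^{-t}\varphi_{j_l}\in\mathcal I .$$

Then $f_\theta(x^{\mathbf j})=\theta_{\mathbf j}\Delta\varphi_1$, where $\Delta\asymp T^{-\kappa-1/(2k)}$.

For (a), choose $T\asymp D$ with $T\ge2D$. Averaged over $\theta$, the squared distance from $f_\theta$ to the span of any $D$ features is at least $\Delta^2(1-D/T)\ge\Delta^2/2$. The exceptional signs contribute at most $\Delta^2e^{-d}$. So some $f_\theta\in\mathcal G_1$ has error at least $\Delta/2$. Since $k$ is arbitrary, (a) follows.

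For the first bound in (b), choose $T\asymp N^{1/(2\kappa+1)}$. We may assume that predictions lie in $[-\Delta,\Delta]\varphi_1$. The laws of the training data under two sign vectors that differ in one place have Kullback–Leibler divergence $2N\Delta^2/(T\varsigma^2)\to0$. By Pinsker's inequality, the prediction at $x^{\mathbf j}$ fails to have the sign $\theta_{\mathbf j}$ with probability at least $1/2-o(1)$.

The risk averaged over $\theta$ is thus at least $(1/2-o(1))\Delta^2$, of which the exceptional signs contribute at most $4\Delta^2e^{-d}$. Again $k$ is arbitrary.

*Bumps.* Let $d=\lceil\log_2(2N)\rceil$. The set $\mathcal I$ contains a $d$-dimensional $\|\cdot\|_t$-ball of radius $d^{-\kappa}$. By a volume argument it contains $2^d$ points at mutual distance at least $d^{-\kappa}/2$. Let $\Phi$ be uniform on these points, and place at each a bump of radius $\delta=d^{-\kappa}/5$, multiplied by $\varphi_1$ and an independent random sign.

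With probability at least $1/2$, the query $p_0$ is not among the training inputs. The minimax risk is therefore at least half the squared height of a bump.

For $\mathcal C_k$, use $c\,\delta^k(1-\|x\|_t^2/\delta^2)_+^{k+1}$, whose height is $c\delta^k$.

For $\mathcal G_g$, put $\alpha=1/(g-1)$ and $U(x)=\delta-\|x\|_t^2/\delta$. Use $B\exp(-AU^{-\alpha})$ where $U>0$, and zero elsewhere. Suppose that $U(x)>0$, $\|h\|_t\le1$, and $\xi\in\mathbb C$ satisfies $|\xi|\le cU(x)$. The polynomial $\xi\mapsto U(x+\xi h)$ then stays within $3cU(x)$ of $U(x)$. For small $c=c(\alpha)$ this gives $\operatorname{Re}U(x+\xi h)^{-\alpha}\ge U(x)^{-\alpha}/2$.

Cauchy's estimate now shows that all derivatives vanish as $U\to0$, and that

$$M_l\le B\,l!\sup_{U>0}(cU)^{-l}e^{-AU^{-\alpha}/2}\le B\,(l!)^g\big(c\,(\alpha A/2)^{1/\alpha}\big)^{-l}.$$

For a large constant $A$, the sum of the bumps lies in $\mathcal G_g$. The height of each is $B\exp(-A\delta^{-1/(g-1)})$. Since $\delta\asymp(\log N)^{-\kappa}$, the two remaining bounds follow. ∎
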